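# Quantum speedup for matrix approximation via first moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main result of Thomas [Tho22], which is also a theorem of Apers and Gribling [AG23]. It states that an $\varepsilon$-spectral approximation of an $n\times d$ matrix with $S$-sparse rows can be computed with $\tilde O(S\sqrt{nd}/\varepsilon)$ quantum queries, in time $\tilde O(S\sqrt{nd}/\varepsilon+d^\omega)$. The earlier proofs build a chain of spectral approximations, using Johnson–Lindenstrauss transforms and $k$-wise independent hashing. We use none of these. Upper bounds on the leverage scores come from two expectation computations, and matrix concentration is applied once, to the output.

## Contents

1. Introduction
2. Leverage scores
3. Grover search
4. Sampling procedure
5. Refinement sampling
6. Time complexity analysis

Appendices: A. Standard tools; B. Proofs

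## 1 Introduction

Let $A\in\mathbb R^{n\times d}$, $n\ge d$, have rows $a_1^T,\dots,a_n^T$, each with at most $S$ nonzero entries. A matrix $\tilde A$ is an *$\varepsilon$-spectral approximation* of $A$ if
$$(1-\varepsilon)A^TA\preccurlyeq \tilde A^T\tilde A\preccurlyeq(1+\varepsilon)A^TA .$$

**Theorem 1.1** ([Tho22], [AG23, Theorem 3.1])**.** *Let $0<\varepsilon\le1$ and $0<\delta\le\frac12$. There is a quantum algorithm that, with probability at least $1-\delta$, returns an $\varepsilon$-spectral approximation of $A$ made of $O(\varepsilon^{-2}d\log(d/\delta))$ rescaled rows of $A$. In the worst case it makes $\tilde O(\sqrt{nd}/\varepsilon)$ row queries, hence $\tilde O(S\sqrt{nd}/\varepsilon)$ entry queries, and runs in time $\tilde O(S\sqrt{nd}/\varepsilon+d^\omega)$.*

Here $\omega$ is the matrix multiplication exponent, and $\tilde O$ hides factors polylogarithmic in $n$, $1/\varepsilon$ and $1/\delta$. The rank and condition number of $A$ are arbitrary, and the assumption $n=\mathrm{poly}(d)$ of [Tho22] is not needed.

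Costs are counted as in [Tho22]. A row query returns the nonzero entries of a row and their positions. Both the input and classical memory can be read in superposition. Real arithmetic, Gaussian draws and controlled rotations are exact and have unit cost.

**Earlier proofs.** Both proofs known to us, [Tho22] and [AG23], implement the repeated halving scheme of Cohen et al. [Coh+14]. The table lists what that route needs and what replaces it here.

| Repeated halving | This proof |
|---|---|
| A spectral approximation at every level, by induction, the uniform sampling theorem and matrix concentration | Two first-moment bounds that require no accuracy of the current weights |
| The Johnson–Lindenstrauss lemma | $\mathbb P(\lvert\gamma\rvert<t)\le t$ for one standard Gaussian $\gamma$ |
| Random $n$-bit strings, simulated as in [AdW20] by the theorem of [Zha15] and the hash functions of [CPT15] | Nothing: rows are drawn one at a time |

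The remaining outside tools are amplitude amplification and estimation, two standard tail bounds, and fast pseudoinversion. They are stated in Appendix A. All proofs are collected in Appendix B.

**Borrowed ideas.** The closest earlier work is the classical refinement step of [Coh+14, Theorem 3], which lowers each sampling weight to a score computed from a sample. Its analysis assumes that the weights already dominate the leverage scores, and uses matrix concentration and a reweighting theorem. Our contribution is a form of refinement that needs no such invariant (Lemma 4.1 and Proposition 5.1). Other ideas are credited where they appear.

## 2 Leverage scores

We define scores by a minimum-norm problem, as in [Coh+14, Lemma 2].

**Definition 2.1** (Leverage score)**.** *For a matrix $B$ with $d$ columns and $a\in\mathbb R^d$, let*
$$\tau^B(a)=\min\{\|c\|_2^2: B^Tc=a\},$$
*with $\tau^B(a)=\infty$ if $a$ is outside the row space of $B$. The leverage scores of $A$ are $\tau_i=\tau^A(a_i)$.*

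When the score is finite, the minimizer is $c=(B^+)^Ta$, where $B^+$ is the pseudoinverse, and $\tau^B(a)=a^T(B^TB)^+a$. Taking $c=e_i$ shows that $\tau_i\le1$.

The next lemma says that a sample gives a small score to a fresh vector from the same distribution. It is a variant of the symmetry argument in [Coh+14, Theorem 1].

**Lemma 2.2** (Leave one out)**.** *Let $b_0,\dots,b_m\in\mathbb R^d$ be independent and identically distributed, and let $B$ have rows $b_1^T,\dots,b_m^T$. Then*
$$\mathbb E\min\{1,\tau^B(b_0)\}\le\frac{2d}{m+1}.$$

Proved in Appendix B.

## 3 Grover search

The only quantum ingredient is the following pair of routines [Gro00; Bra+02].

**Proposition 3.1.** *Let $w\in[d/n,1]^n$ and $W=\sum_iw_i$. Suppose that $i\mapsto w_i$ can be evaluated in superposition.*

*(a) A routine* Draw$(w)$ *returns $i$ with probability $w_i/W$. It uses $O(\sqrt{n/W})$ evaluations in expectation.*

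*(b) A routine* Estimate$(w,\varepsilon,\eta)$ *returns $\hat W\in[0,n]$ such that $|\hat W-W|\le\varepsilon W/2$, except with probability $\eta\le\frac12$. It uses $O(\varepsilon^{-1}\sqrt{n/d}\,\log(1/\eta))$ evaluations.*

*Both use $\tilde O(1)$ further operations per evaluation, and neither needs to know $W$.*

Proved in Appendix B.

## 4 Sampling procedure

From now on $m=16d$. Given weights $u$, Algorithm 1 samples $m$ rows and summarizes them by two vectors.

**Algorithm 1** Probe$(u)$

> 1. Obtain $i_1,\dots,i_m$ from independent calls to Draw$(u)$.
> 2. Let $B$ have rows $b_1^T,\dots,b_m^T$, where $b_j=a_{i_j}/\sqrt{u_{i_j}}$.
> 3. Draw independent standard Gaussian vectors $g\in\mathbb R^m$ and $h\in\mathbb R^d$.
> 4. Return $x=B^+g$ and $z=(I-B^+B)h$.

The pair $(x,z)$ assigns a number to every row:
$$s_i=\begin{cases}(a_i^Tx)^2&\text{if }a_i^Tz=0,\\ \infty&\text{otherwise.}\end{cases}\tag{1}$$
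Estimating scores by random projection goes back to [SS11], and [LMP13] uses very few Gaussian directions for this purpose. The random kernel test appears in [Coh+14].

**Lemma 4.1** (One round)**.** *Let $u\in[d/n,1]^n$ be arbitrary and $U=\sum_iu_i$. The numbers $s_i$ given by* Probe$(u)$ *satisfy*

*(a) $\ \mathbb E\sum_i\min\{u_i,s_i\}\le U/8$;*

*(b) $\ \mathbb P(s_i<\tau_i)\le\sqrt{m/U}$ for each $i$.*

Proved in Appendix B. The lemma does not assume $u_i\ge\tau_i$, and $B$ need not approximate $A$. Part (b) looks at $B$ in a single direction, where it is enough to know that $\mathbb E\,B^TB=(m/U)A^TA$.

## 5 Refinement sampling

Let $T$ be the least nonnegative integer with $n4^{-T}\le64m$. Algorithm 2 lowers the weights $T$ times, keeping them above $4^{-t}$ in round $t$. The weights are stored implicitly, as described in Section 6.1.

**Algorithm 2** Refine

> 1. Set $u^{(0)}_i=1$ for all $i$.
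> 2. For $t=1,\dots,T$: call Probe$(u^{(t-1)})$, let $s^{(t)}$ be given by (1), and define
> $$u^{(t)}_i=\min\{u_i^{(t-1)},\ 4^{-t}+s_i^{(t)}\}.$$
> 3. Return $u^{(T)}$.

By Lemma 4.1(a), the expected total weight decreases geometrically. The floor $4^{-t}$ keeps it from decreasing too fast, so the failure probabilities in Lemma 4.1(b) are bounded by a geometric series.

**Proposition 5.1.** *Every $u^{(t)}$ lies in $[d/n,1]^n$. Moreover,*
$$\mathbb E\sum_iu_i^{(T)}\le128m,\qquad \mathbb P\big(u_i^{(T)}<\tau_i\big)\le\tfrac14\quad\text{for each }i.$$

Proved in Appendix B. One run may underestimate many scores, and averaging independent runs corrects this.

**Corollary 5.2.** *Let $v$ be twice the average of the outputs of $k=\lceil8\ln(n/\delta)\rceil$ independent runs of* Refine*. Then $v_i\ge d/n$ for all $i$, and $\mathbb E\sum_iv_i=O(d)$. With probability at least $1-\delta$, we have $v_i\ge\tau_i$ for all $i$.*

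Proved in Appendix B.

## 6 Time complexity analysis

### 6.1 Data structure for the weights

We store only the $kT$ pairs $(x,z)$ returned by Probe. Any weight of row $i$ is recomputed on demand from the inner products of $a_i$ with these vectors. Apart from the input, only $\tilde O(d)$ stored numbers are ever read in superposition.

**Proposition 6.1.** *Evaluating $v_i$, or any $u_i^{(t)}$, takes $O(1)$ row queries and time $\tilde O(S)$. Constructing $v$ takes $\tilde O(\sqrt{nd})$ row queries and time $\tilde O(S\sqrt{nd}+d^\omega)$ in expectation.*

Proved in Appendix B.

### 6.2 ε-spectral approximation

The last step is the usual leverage score sampling [SS11]. As in [Ham+19; Ham22], the largest weights are treated separately, which makes each draw cheaper.

**Algorithm 3** Approximate$(A,\varepsilon,\delta)$

> 1. Construct $v$ as in Corollary 5.2. Put $L=14\varepsilon^{-2}\ln(2d/\delta)$ and $w_i=\min\{1,Lv_i\}$. Call $i$ *heavy* if $w_i=1$, and *light* otherwise.
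> 2. Let $\hat W=$ Estimate$(w,\varepsilon,\delta/n)$ and $N=\lceil\hat W\rceil$.
> 3. Call Draw$(w)$ $\lceil2N\ln(n/\delta)\rceil$ times. For each distinct heavy $i$ seen, put $a_i^T$ in $\tilde A$ once.
> 4. Call Draw$(w)$ another $N$ times. Each time a light $i$ is returned, append $\sqrt{\hat W/(Nw_i)}\;a_i^T$ to $\tilde A$.
> 5. Return $\tilde A$.

**Proposition 6.2.** *With probability at least $1-4\delta$, Algorithm 3 returns an $\varepsilon$-spectral approximation of $A$. Its number of output rows, number of queries and running time satisfy the bounds of Theorem 1.1 in expectation.*

Proved in Appendix B. Theorem 1.1 follows by restarting runs that exceed their budget.

# Appendices

## A Standard tools

**Theorem A.1** (Amplitude amplification and estimation, [Bra+02, Theorems 3 and 12, Equation 8])**.** *Let a unitary circuit prepare a state whose measurement gives a good outcome with probability $p>0$.*

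*(a) Without knowing $p$, one can obtain a good outcome with an expected $O(1/\sqrt p)$ uses of the circuit and its inverse. The outcome has the original distribution conditioned on being good.*

*(b) For any positive integer $M$, with $O(M)$ uses one can obtain $\hat p\in[0,1]$ such that $|\hat p-p|\le2\pi\sqrt p/M+\pi^2/M^2$ with probability at least $8/\pi^2$.*

The statement about the distribution holds because Grover iterations change the good component of the state only by a scalar factor.

**Theorem A.2** (Hoeffding's inequality, [Hoe63])**.** *The average of $k$ independent $\{0,1\}$-valued random variables exceeds its expectation by $t>0$ or more with probability at most $e^{-2kt^2}$.*

**Theorem A.3** (Matrix Bernstein inequality, [Tro12, Theorem 1.4] applied to both signs)**.** *Let $X_1,\dots,X_N$ be independent symmetric $d\times d$ random matrices with $\mathbb EX_j=0$, $\|X_j\|\le R$ and $\|\sum_j\mathbb EX_j^2\|\le\sigma^2$, in operator norm. For $t>0$,*
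$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2/2}{\sigma^2+Rt/3}\Big).$$

**Theorem A.4** (Fast elimination, [IMH82])**.** *For a matrix with $O(d)$ rows and columns, a rank factorization, and the inverse if there is one, can be computed in $\tilde O(d^\omega)$ arithmetic operations.*

The pseudoinverse has the same cost, since a rank factorization $B=FE$ gives $B^+=E^T(EE^T)^{-1}(F^TF)^{-1}F^T$.

## B Proofs

**Proof of Lemma 2.2.** Let $P$ be the orthogonal projector onto the space of linear relations
$$\Big\{c\in\mathbb R^{m+1}:\ \sum_{j=0}^mc_jb_j=0\Big\},$$
and let $p=P_{00}\in[0,1]$. This space has dimension $\operatorname{tr}P\ge m+1-d$. By symmetry, the diagonal entries of $P$ have the same distribution, so $\mathbb E(1-p)\le d/(m+1)$. It therefore suffices to show
$$\min\{1,\tau^B(b_0)\}\le2(1-p).$$

This is clear if $p\le\frac12$, so suppose $p>\frac12$. Column $0$ of $P$ is a linear relation, which gives $b_0=-\sum_{j\ge1}(P_{j0}/p)\,b_j$. That column has squared norm $p$, because $P^TP=P$. Hence
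$$\tau^B(b_0)\le\frac{p-p^2}{p^2}=\frac{1-p}{p}\le2(1-p).\qquad\square$$

**Proof of Proposition 3.1.** One evaluation, a controlled rotation and one uncomputation prepare the state
$$\frac1{\sqrt n}\sum_i|i\rangle\big(\sqrt{w_i}\,|1\rangle+\sqrt{1-w_i}\,|0\rangle\big).$$
Call an outcome good if its last bit is $1$. This has probability $p=W/n\ge d/n$, and conditioned on it, $i$ has probability $w_i/W$. Theorem A.1(a) gives (a).

For (b), apply Theorem A.1(b) with $M=\lceil15\varepsilon^{-1}\sqrt{n/d}\,\rceil\ge 15/(\varepsilon\sqrt p)$. Its error bound is at most $(2\pi/15+\pi^2/225)\varepsilon p\le\varepsilon p/2$. Return $n$ times the median of $O(\log(1/\eta))$ independent estimates. By Theorem A.2, this fails with probability at most $\eta$. $\square$

**Proof of Lemma 4.1.** Condition on $B$. If $a_i$ is in the row space of $B$, then $a_i^Tz=0$, and $a_i^Tx$ is a centered Gaussian of variance $\|(B^+)^Ta_i\|_2^2=\tau^B(a_i)$. Otherwise $a_i^Tz$ is a Gaussian of positive variance, so $s_i=\infty$ almost surely. In both cases,
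$$\text{given }B,\quad s_i\text{ has the law of }\gamma^2\,\tau^B(a_i),\quad\text{where }\gamma\sim\mathcal N(0,1).\tag{2}$$

(a) Let $b_0$ be independent of $B$ and distributed like its rows, so that $b_0=a_i/\sqrt{u_i}$ with probability $u_i/U$. By (2), and since $\tau^B$ is homogeneous of degree two,
$$\mathbb E\Big[\sum_i\min\{u_i,s_i\}\,\Big|\,B\Big]\le\sum_i\min\{u_i,\tau^B(a_i)\}=U\;\mathbb E\big[\min\{1,\tau^B(b_0)\}\,\big|\,B\big].$$
By Lemma 2.2, the right side has expectation at most $2dU/(m+1)\le U/8$.

(b) We may assume $\tau_i>0$. Let $y=(A^TA)^+a_i/\sqrt{\tau_i}$, so that $\|Ay\|_2=1$ and $a_i^Ty=\sqrt{\tau_i}$. Whenever $B^Tc=a_i$, we have $\sqrt{\tau_i}=c^TBy\le\|c\|_2\|By\|_2$. Therefore
$$\sqrt{\tau_i/\tau^B(a_i)}\le\|By\|_2,$$
and this also holds when $\tau^B(a_i)=\infty$. The density of $\gamma$ is below $\frac12$, so (2) gives
$$\mathbb P(s_i<\tau_i\mid B)\le\mathbb P\big(|\gamma|<\|By\|_2\ \big|\ B\big)\le\|By\|_2 .$$
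Finally,
$$\mathbb E\|By\|_2^2=m\sum_{l=1}^n\frac{u_l}U\cdot\frac{(a_l^Ty)^2}{u_l}=\frac mU,$$
so $\mathbb P(s_i<\tau_i)\le\mathbb E\|By\|_2\le\sqrt{m/U}$. $\square$

**Proof of Proposition 5.1.** If $T=0$, all weights equal $1$ and $n\le64m$, so the claims hold. Assume $T\ge1$. By minimality of $T$,
$$16m<n4^{-T}\le64m .$$
Induction gives $4^{-t}\le u_i^{(t)}\le1$. Thus all weights lie in $[d/n,1]$, and $U_t=\sum_iu_i^{(t)}$ is always at least $n4^{-t}$.

We apply Lemma 4.1 to round $t$, conditionally on the earlier rounds. Since $u_i^{(t)}\le4^{-t}+\min\{u_i^{(t-1)},s_i^{(t)}\}$, part (a) gives
$$\mathbb EU_t\le n4^{-t}+\tfrac18\,\mathbb EU_{t-1}.$$
Starting from $U_0=n$, induction yields $\mathbb EU_t\le2n4^{-t}$. In particular $\mathbb EU_T\le128m$.

Since $u_i^{(0)}=1\ge\tau_i$, the event $u_i^{(T)}<\tau_i$ requires $s_i^{(t)}<\tau_i$ in some round. By part (b), its probability is at most
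$$\sum_{t=1}^T\sqrt{\frac m{n4^{-(t-1)}}}<2^T\sqrt{\frac mn}<\frac14.\qquad\square$$

**Proof of Corollary 5.2.** The first two claims follow directly from Proposition 5.1. If $v_i<\tau_i$, then more than half of the $k$ runs give row $i$ a weight below $\tau_i$. The runs are independent, and each does so with probability at most $\frac14$. By Theorem A.2, this event has probability at most $e^{-k/8}\le\delta/n$. Take a union bound over $i$. $\square$

**Proof of Proposition 6.1.** An evaluation reads $a_i$ and computes at most $2kT=\tilde O(1)$ inner products of at most $S$ terms each. The construction makes $kT$ calls to Probe. Each call makes $16d$ draws from weights of total at least $d$, which takes $O(d\sqrt{n/d})=O(\sqrt{nd})$ evaluations in expectation. It then reads the $16d$ sampled rows and computes $x$ and $z$ in time $\tilde O(d^\omega)$, by Theorem A.4. $\square$

**Proof of Proposition 6.2.** Let $W=\sum_iw_i$. We always have $w\in[d/n,1]^n$, so Proposition 3.1 applies.

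*Correctness.* Except with probability $2\delta$, we have $v_i\ge\tau_i$ for all $i$ and $|\hat W/W-1|\le\varepsilon/2$. Fix such $v$ and $\hat W$.

Step 3 makes at least $W\ln(n/\delta)$ draws, and each returns a given heavy index with probability $1/W$. That index is missed with probability at most $\delta/n$. So all heavy rows are found, except with probability $\delta$.

For step 4, put $H=A^TA$, $G=(H^+)^{1/2}$ and $K=\sum_{i\text{ light}}Ga_ia_i^TG$. Then $\|Ga_i\|_2^2=\tau_i$ and $0\preccurlyeq K\preccurlyeq GHG\preccurlyeq I$. If the $j$-th draw returns a light index $i$, let
$$Y_j=\frac{\hat W}{Nw_i}\,Ga_ia_i^TG,$$
and otherwise let $Y_j=0$. Light indices have $w_i\ge L\tau_i$, and $\hat W\le N$, so
$$0\preccurlyeq Y_j\preccurlyeq\frac1LI,\qquad\sum_{j=1}^N\mathbb EY_j=\frac{\hat W}WK .$$
The independent matrices $X_j=Y_j-\mathbb EY_j$ thus satisfy $\|X_j\|\le1/L$ and
$$\sum_j\mathbb EX_j^2\preccurlyeq\sum_j\mathbb EY_j^2\preccurlyeq\frac1L\sum_j\mathbb EY_j\preccurlyeq\frac3{2L}I.$$
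By Theorem A.3, $\|\sum_jX_j\|\le\varepsilon/2$ except with probability $2d\,e^{-3\varepsilon^2L/40}\le\delta$.

When all these events hold, the heavy rows cancel in $D=\tilde A^T\tilde A-H$, and
$$\|GDG\|=\Big\|\sum_jY_j-K\Big\|\le\frac\varepsilon2+\Big|\frac{\hat W}W-1\Big|\le\varepsilon .$$
The matrix $D$ is a linear combination of the $a_ia_i^T$, and $H^{1/2}Ga_i=a_i$. Hence $D=H^{1/2}(GDG)H^{1/2}$, which gives $-\varepsilon H\preccurlyeq D\preccurlyeq\varepsilon H$. The total failure probability is at most $4\delta$.

*Cost.* We no longer condition on success. For any $v$, we have $\hat W\le n$ always, and $\hat W\le\frac32W$ except with probability $\delta/n$. Thus $\mathbb E[N\mid v]\le\frac32W+2=O(W)$. Corollary 5.2 gives $\mathbb EW=O(Ld)$.

There are at most $W$ heavy indices, so $\tilde A$ has at most $W+N$ rows. In expectation this is $O(Ld)=O(\varepsilon^{-2}d\log(d/\delta))$.

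Given $v$, steps 3 and 4 use $\tilde O(W\sqrt{n/W})=\tilde O(\sqrt{nW})$ evaluations in expectation. By concavity,
$$\mathbb E\sqrt{nW}=O(\sqrt{nLd})=\tilde O(\sqrt{nd}/\varepsilon).$$
Step 2 uses $\tilde O(\varepsilon^{-1}\sqrt{n/d})$ evaluations. Removing duplicates and writing rows in sparse form take $O(1)$ row queries and time $\tilde O(S)$ per draw. Proposition 6.1 bounds the cost of each evaluation and of step 1, which gives the stated query and time bounds. $\square$

**Proof of Theorem 1.1.** Let $r=\lceil\log_2(2/\delta)\rceil$ and $\delta'=\delta/(8r)$. Make up to $r$ independent runs of Approximate$(A,\varepsilon,\delta')$. Abort a run as soon as its number of output rows, number of queries or time exceeds six times the corresponding bound of Proposition 6.2. Return the output of the first run that finishes, and report failure if none does.

By Markov's inequality, each run is aborted with probability at most $\frac12$, so all are aborted with probability at most $\delta/2$. Some run returns a wrong answer with probability at most $4r\delta'=\delta/2$. Since $\log(d/\delta')=O(\log(d/\delta))$ and $r=\tilde O(1)$, the bounds of the theorem now hold in the worst case. $\square$
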